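# Particle Reuse in Sequential Information Theoretic Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential planners often use one set of weighted particles both to choose measurements and to approximate the posterior. The weights then depend on actions that were fitted to the particles. We ask how far a planner can overfit in this way. We assume $N$ i.i.d. particles and $T$ stages, each with a predetermined menu of at most $A$ actions. We also fix a bound on the cumulative chi-square cost of the measurements at every parameter value. Under these assumptions we determine the exponent of the worst-case error of bounded posterior expectations. The error is $N^{-1/2+o(1)}$ when $AT$ is polynomial in $N$, and $N^{-1/(2\beta)+o(1)}$ when $\log(AT)=(\log N)^\beta$ with $\beta\ge1$. It tends to zero if and only if $\log(AT)=N^{o(1)}$. The upper bounds hold for every planner. The lower bounds are attained by greedy maximization of the exact mutual information of the weighted particles, in models where the effective sample size stays above $N/2$ with high probability.

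## 1. Introduction

Information theoretic planning chooses each measurement to maximize its mutual information (MI) with a latent variable (Lindley, 1956). Posterior samples are expensive, so it is natural to keep them across stages and reweight them as data arrive (Chopin, 2002; Drovandi et al., 2014). Zheng, Pacheco and Fisher (2018) build their planner on this idea. Their particles score the actions, are reweighted by the outcome of the winning action, and are refreshed only when the effective sample size (ESS) becomes small. Their deviation bound assumes fresh samples, and they test the sequential case numerically.

Reuse makes the weights uneven, and this effect is well understood (Agapiou et al., 2017; Chatterjee & Diaconis, 2018). It also creates feedback, because the particles help to select their own weight function. We study the second effect. Can a planner overfit its particles, and would the ESS reveal it?

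Earlier analyses of adaptive particle methods do not answer this question. Beskos et al. (2016) prove limit theorems for adaptation through smooth summary statistics in a fixed model. Marion et al. (2018) give finite-sample bounds for adaptive paths when particles are resampled and moved along the way. Iollo et al. (2024) study the convergence of a tempered particle method for design. Adaptive data analysis treats sample reuse directly (Hardt & Ullman, 2014; Dwork et al., 2015; Russo & Zou, 2016). However, a plan can reveal $T\log A$ nats about the particles, and bounds based on this quantity require $N\gg T\log A$.

We show that the relevant quantity is $L=\log(AT)$, and that it enters in an unusual way. Suppose the measurements obey a chi-square budget $B$, defined in Sec. 2.3. Particles hidden from the planner reach a fixed accuracy once $N$ is of order $e^B$. Particles used by the planner need $N=L^{\Theta(B)}$ in the worst case, for small fixed accuracy, large $L$ and $2\le B\le\sqrt L$. For fixed $B$ we find the exact error exponent. In particular, reuse retains the Monte Carlo exponent over any polynomial horizon with menus of polynomial size.

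The upper bound expands the weights into iterated martingale sums and controls them one order at a time. This strategy comes from Girish, Tal and Wu (2021), who applied it to the noisy decision trees of Ben-David and Blais (2020). Their union bound loses a factor of about $j^{j/2}$ at order $j$, which would change our exponent. We avoid that loss with a moment inequality for self-normalized sums (see de la Peña et al., 2009, for the general theory). The lower bound is a tree model in which greedy planning carries sampling noise from the leaves to the root.

## 2. Information Planning with Reused Particles

We consider the interval between two refreshes of the particles. The distribution $\mu$ below is the posterior at the start of that interval, and we assume that it is sampled exactly.

### 2.1. Planning Model

A latent variable $x$ has law $\mu$. At stage $t=1,\dots,T$ the planner picks an action $a_t$ from a menu of at most $A$ actions and observes $y_t\sim p_{t,a_t}(\cdot\mid x)$. Menus may vary with $t$, but they are fixed before the particles are drawn. The latent and observation spaces are arbitrary, and the likelihoods are jointly measurable. The posterior is

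$$\pi_t(dx)\propto\mu(dx)\prod_{s\le t}p_{s,a_s}(y_s\mid x).\tag{1}$$

We write $\pi(\phi)=\int\phi\,d\pi$ and use natural logarithms.

### 2.2. Particle Approximation of the Posterior

Draw $x^1,\dots,x^N$ i.i.d. from $\mu$, independently of $x$, and let $\hat\mu$ be their empirical measure. The particle posterior $\hat\pi_t$ is (1) with $\hat\mu$ in place of $\mu$. If all weights vanish, put $\hat\pi_t=\hat\mu$. The ESS is the reciprocal of the sum of squared normalized weights.

A *planner* chooses $a_t$ as a measurable function of the particles, the past observations and an independent random seed. The seed can contain simulation noise or a second particle set, so MI estimates such as those of Zheng et al. are allowed. The *greedy planner* maximizes $I(X;Y_t)$, computed exactly for $X\sim\hat\pi_{t-1}$. Ties are broken arbitrarily.

### 2.3. Information Budget

Even without feedback, importance sampling fails once the data are too informative. To limit their information, fix in advance a reference distribution $q_{t,a}$ for each action, and define its cost at $x$ by

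$$c_{t,a}(x)=\chi^2\big(p_{t,a}(\cdot\mid x)\,\|\,q_{t,a}\big).$$

A planner has *budget* $B$ if

$$\sum_{t=1}^T c_{t,a_t}(x)\le B\quad\text{for every }x\text{ and every possible run.}\tag{2}$$

An uninformative action of cost zero allows early stopping. Condition (2) implies that the total information gain is at most $B$. For $y\sim\mathcal N(f_a(x),1)$ with reference $\mathcal N(0,1)$, the cost is $e^{f_a(x)^2}-1$. For weak measurements, (2) therefore bounds the total signal-to-noise ratio at each $x$.

For $L\ge1$ define the worst-case error

$$\mathcal E(N,L,B)=\sup\ \mathbb E\,\big|\hat\pi_T(\phi)-\pi_T(\phi)\big|.$$

The supremum is over models with $AT\le e^L$, planners with budget $B$, and fixed functions $|\phi|\le1$. The expectation is over the particles, the seed and data generated by the model.

## 3. Error Properties

We begin with the case without feedback. We then bound the error of every planner, identify the resulting rates, and give a consequence for plan quality. Proofs are in the supplementary material. The first statement is the usual second-moment bound for importance sampling.

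**Proposition 1.** *If a planner has budget $B$ and does not use the particles, then for every fixed $|\phi|\le1$,*

$$\mathbb E|\hat\pi_T(\phi)-\pi_T(\phi)|\le2\sqrt{e^B/N}.$$

Neither $A$ nor $T$ appears here. With feedback they enter through $L$.

**Proposition 2.** *Let $L\ge1$ and $AT\le e^L$. Let $\Phi$ be a fixed set of at most $e^L$ functions with values in $[-1,1]$. Every planner with budget $B$ satisfies*

$$\mathbb E\max_{\phi\in\Phi}|\hat\pi_T(\phi)-\pi_T(\phi)|\le4\sum_{j\ge0}\sqrt{\frac{B^j}{j!}\min\Big\{1,\frac{(11L)^{j+1}}N\Big\}}.\tag{3}$$

The $j$th term accounts for interactions among $j$ measurements. Each order can amplify the sampling variance by another factor of order $L$, while the budget suppresses high orders. The greedy planner can realize this amplification (Sec. 4), which gives the exact exponent.

**Proposition 3.** *Fix $B>0$. Let $N\to\infty$ with $L=L_N\ge1$, and put*

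$$k=\frac{\log N}{\log\max\{L,\log N\}}.$$

*If $k\to\infty$, then*

$$\mathcal E(N,L,B)=k^{-(1/2+o(1))k}.$$

*Along any subsequence on which $k$ is bounded, $\mathcal E(N,L,B)$ is bounded away from zero. Both lower bounds are attained by the greedy planner, even if it resamples whenever the ESS falls below $N/2$.*

Three cases illustrate the result.

| Size of the planning problem | Worst-case error for fixed $B$ |
|---|---|
| $AT\le N^C$, with $C$ fixed | $N^{-1/2+o(1)}$ |
| $\log(AT)=(\log N)^\beta$, with $\beta\ge1$ fixed | $N^{-1/(2\beta)+o(1)}$ |
| $\log(AT)\ge N^\alpha$, with $\alpha>0$ fixed | bounded away from zero |

The worst-case error tends to zero exactly when $L=N^{o(1)}$. By comparison, $\log A=o(N)$ suffices to estimate $A$ bounded expectations at a single stage. The gap arises because small selection effects compound over stages.

We next let the budget grow. Let $N^*(L,B,\delta)$ be the least $N_0$ such that $\mathcal E(N,L,B)\le\delta$ for all $N\ge N_0$.

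**Proposition 4.** *Fix $0<\delta\le10^{-4}$. There are constants $C=C(\delta)$ and $L_0$ such that, for $L\ge L_0$ and $2\le B\le\sqrt L$,*

$$L^{\lfloor B/2\rfloor}\le N^*(L,B,\delta)\le L^{CB}.$$

*The lower bound is attained by the greedy planner.*

Without feedback, $4e^B/\delta^2$ particles suffice. In this range of $B$, reuse thus raises the factor $e^B$ to a power of order $\log\log(AT)$.

Since (3) is uniform over many functions, it also controls the next decision.

**Proposition 5.** *In the setting of Proposition 2, suppose stage $T+1$ offers at most $A$ actions with binary observations, and $2A\le e^L$. Let $I_a$ be their MI under $\pi_T$, and let $\hat a$ be the greedy choice under $\hat\pi_T$. If $r$ is the smaller of $1$ and the right side of (3), then*

$$\mathbb E\big[\max_aI_a-I_{\hat a}\big]\le2r\log(e^2/r).$$

## 4. Overfitting in Greedy Planning

We now describe the model behind the lower bounds. Its parameters are a branching factor $d$ divisible by $3$, a depth $n\ge1$ and a signal strength $\gamma\in(0,1]$.

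**Latent variable.** With probability $0.99$, $x$ is a distinguished point $\star$. Otherwise it is a uniformly random leaf of the complete $d$-ary tree of depth $n$. We identify each node with the set of leaves below it. The target $\phi$ is the indicator of the set of all leaves.

**Measurements.** There is one stage for each internal node $v$, in order of increasing height. An action selects $d/3$ of the children of $v$. Put $s(x)=2/3$ on selected children, $s(x)=-1/3$ on the other children, and $s(x)=0$ outside $v$. The observation is binary, with

$$\mathbb P(y=1\mid x)=\tfrac13+\gamma s(x).\tag{4}$$

Every reference distribution is Bernoulli$(1/3)$.

**Proposition 6.** *Suppose $d\ge30$, $6n\log d\le d$ and $N\ge100d^n$. Then $AT\le e^d$, and every planner has budget $2n\gamma^2$. There is an event $\Omega$, determined by the particles and of probability at least $1-e^{-d/6}$, such that the greedy planner satisfies*

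$$\mathbb E\big[|\hat\pi_T(\phi)-\pi_T(\phi)|\,\mathbf 1_\Omega\big]\ge\frac1{160}\Big[\gamma\Big(1-\frac2{\sqrt d}\Big)\Big]^n\sqrt{\frac{d^n}N}.\tag{5}$$

*If $2n\gamma^2\le1$, then on $\Omega$ the ESS exceeds $N/2$ at every stage.*

**Selection carries noise up the tree.** The true posterior gives equal mass to the children of the node being measured, so all actions have the same true MI. The greedy planner selects the children that happen to carry the most particle weight. The observation then moves weight toward them or away from them. This preserves the true mass of the parent but changes its particle mass. Averaging would shrink the relative error by $d^{-1/2}$ at each level. Selection shrinks it by only about $\gamma$.

**The horizon cannot be dropped from the bound.** Replace each stage by $A$ stages, each offering one of the original actions and an uninformative action. A planner can imitate the greedy run in this model. The same error therefore occurs with two actions per stage, for a planner that is no longer greedy.

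**True information gain cannot replace the budget.** Let $\mu$ be uniform on $N^2$ points, and let actions ask whether $x$ equals a given point. A planner can ask about every particle location except $x^1$. It gains $O(\log N/N)$ nats, and $L=O(\log N)$. Yet with probability at least $1-1/N$, the particle posterior becomes a point mass while the true posterior stays nearly uniform.

## 5. Conclusion

Under a fixed pointwise chi-square budget, planning on the inference particles preserves the Monte Carlo exponent for polynomial menus and horizons. With much larger menus it can lower that exponent or destroy consistency, and the usual ESS threshold need not detect the loss.

Our lower bounds are worst-case statements with small constants. They concern exact evaluation of the particle MI, and we have not proved them for the noisy M-estimates of Zheng et al. Our upper bounds concern weighted averages between exact refreshes. It remains open whether (2) can be replaced by a bound on the sum of the true and particle-based information gains.

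# Supplementary Material

## A. Upper Bounds

### A.1. Change of Measure and Proof of Proposition 1

Discard any action whose cost exceeds $B$ at some $x$, since it is never chosen. All remaining likelihoods are absolutely continuous with respect to their references. Let $Q$ be the law of a run in which $y_t$ is drawn from $q_{t,a_t}$. Put

$$\xi_t(x)=\frac{p_{t,a_t}(y_t\mid x)}{q_{t,a_t}(y_t)}-1,\qquad w_t=\prod_{s\le t}(1+\xi_s),\qquad w=w_T,\qquad\Delta=\hat\mu-\mu.$$

Under $Q$, given the past, $\xi_t(x)$ has mean zero and variance $c_{t,a_t}(x)$. The true law of the run has density $\mu(w)$ with respect to $Q$. Moreover,

$$\mu(w)\big(\hat\pi_T(\phi)-\pi_T(\phi)\big)=\Delta(w\phi)-\hat\pi_T(\phi)\Delta(w).\tag{6}$$

This identity also holds when $\hat\mu(w)=0$.

The process $w_t(x)^2\exp(-\sum_{s\le t}c_{s,a_s}(x))$ is a $Q$-supermartingale, so $\mathbb E_Qw(x)^2\le e^B$. If the planner does not use the particles, then $w$ is independent of them under $Q$. Each term on the right of (6) then has mean absolute value at most $\sqrt{e^B/N}$. This proves Proposition 1. ∎

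### A.2. Two Lemmas

Write $\mathbb E_{t-1}$ for conditional expectation given the past before step $t$.

**Lemma 1.** *Let $c_t\ge0$ be predictable with $\sum_tc_t\le B$. Let $G_{i,t}\ge0$ be adapted, with $G_{0,t}=1$. For $i\ge1$, suppose $G_{i,0}=0$ and*

$$\mathbb E_{t-1}G_{i,t}=G_{i,t-1}+c_tG_{i-1,t-1}.$$

*Then $\mathbb EG_{j,T}\le B^j/j!$ for all $j$.*

*Proof.* Let $b_t=B-\sum_{s\le t}c_s$, which is predictable and nonnegative. Put

$$Z_t=\sum_{i=0}^jG_{i,t}\frac{b_t^{j-i}}{(j-i)!}.$$

For $m\ge1$ we have $b_t^m/m!+c_tb_t^{m-1}/(m-1)!\le b_{t-1}^m/m!$. Hence $\mathbb E_{t-1}Z_t\le Z_{t-1}$. Finally, $Z_0=B^j/j!$ and $Z_T\ge G_{j,T}$. ∎

We use the following case of the hypercontractive inequality (Bonami, 1970). For independent uniform signs $\varepsilon_i$, real numbers $u,h_i$, and real $L\ge1$,

$$\mathbb E\Big|u+\sum_i\varepsilon_ih_i\Big|^{2L}\le\Big(u^2+(2L-1)\sum_ih_i^2\Big)^L.\tag{7}$$

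**Lemma 2.** *Let each $\varepsilon_t$ be a uniform sign independent of the past. Let $h_t$ and $\kappa_t\ge0$ be predictable, with $h_t=0$ whenever $\kappa_t=0$. With the convention $0/0=0$, for $L\ge1$,*

$$\mathbb E\left[\frac{(\sum_t\varepsilon_th_t)^2}{\sum_t\kappa_t}\right]^L\le(2L-1)^L\sum_t\mathbb E\left[\frac{h_t^2}{\kappa_t}\right]^L.$$

*Here the powers are taken inside the expectations.*

*Proof.* Let $M_t$ and $K_t$ be the partial sums of $\varepsilon_th_t$ and $\kappa_t$, and let $R_t=M_t^2/K_t$. Since $K_t$ is predictable, (7) gives

$$\mathbb E_{t-1}R_t^L\le\left(\frac{M_{t-1}^2+(2L-1)h_t^2}{K_{t-1}+\kappa_t}\right)^L\le\max\Big\{R_{t-1},\,(2L-1)\frac{h_t^2}{\kappa_t}\Big\}^L.$$

The second step holds because a ratio of sums is at most the larger of the two ratios. Bound the maximum of the $L$th powers by their sum, take expectations, and sum over $t$. ∎

### A.3. Proof of Proposition 2

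All expectations in this subsection are under $Q$. Let $\Phi'=\Phi\cup\{1\}$. Write $e_j$ for the $j$th elementary symmetric polynomial and put $U_{j,t}=e_j(\xi_1,\dots,\xi_t)$. Then $w=\sum_jU_{j,T}$. By (6), the left side of (3) is at most $2\sum_jE_j$, where

$$E_j=\mathbb E\max_{\phi\in\Phi'}|\Delta(U_{j,T}\phi)|.$$

We bound $E_j$ in two ways.

**Direct bound.** We have $U_{j,t}=U_{j,t-1}+\xi_tU_{j-1,t-1}$. Conditionally on the particles, Lemma 1 applies to $G_{j,t}=U_{j,t}(x)^2$ for each $x$. Therefore

$$E_j\le\mathbb E(\hat\mu+\mu)(|U_{j,T}|)\le2\sqrt{B^j/j!}.\tag{8}$$

**Symmetrization.** Realize a run from the following independent variables:

- two samples $x^{i,+},x^{i,-}\sim\mu$, for $i\le N$;
- two tables of outcomes $y^+_{t,a},y^-_{t,a}\sim q_{t,a}$, for all stages and actions;
- uniform signs $\sigma_1,\dots,\sigma_N$ and $\varepsilon_1,\dots,\varepsilon_T$.

The particles are $x^{i,\sigma_i}$, and the observation at stage $t$ is $y^{\varepsilon_t}_{t,a_t}$. The unused sample and table are independent copies of the used ones, and the planner never sees them. Let $\tilde\mu$ be the empirical measure of the unused sample. Define

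$$D=\hat\mu-\tilde\mu,\qquad\nu=\hat\mu+\tilde\mu,\qquad\zeta_{t,a}(x)=\frac{p_{t,a}(y^+_{t,a}\mid x)}{q_{t,a}(y^+_{t,a})}-\frac{p_{t,a}(y^-_{t,a}\mid x)}{q_{t,a}(y^-_{t,a})},$$

$$S_{j,t}=e_j(\varepsilon_1\zeta_{1,a_1},\dots,\varepsilon_t\zeta_{t,a_t}),\qquad J_{j,t}=e_j(\zeta_{1,a_1}^2,\dots,\zeta_{t,a_t}^2).$$

Each $\varepsilon_t\zeta_{t,a_t}$ equals $\xi_t$ minus its counterpart from the unused table. Given the actual run, these counterparts are independent and centered. Since $e_j$ is multilinear, averaging $D(S_{j,T}\phi)$ over the unused variables gives $\Delta(U_{j,T}\phi)$. By Jensen's inequality,

$$E_j\le\mathbb E\max_{\phi\in\Phi'}|D(S_{j,T}\phi)|.\tag{9}$$

**Induction on the order.** Condition on both samples, both tables and the seed. Only the signs remain random. The measure $\nu$ and the functions $\zeta_{t,a}$ are now fixed, and $a_t$ depends only on $\sigma$ and $\varepsilon_1,\dots,\varepsilon_{t-1}$. For a fixed function $g$, let

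$$R_{j,t}(g)=\frac{D(S_{j,t}g)^2}{\nu(J_{j,t}g^2)}.$$

The numerator vanishes whenever the denominator does. We claim that, for all $j$, $t$ and $g$,

$$\mathbb E_{\sigma,\varepsilon}\big[R_{j,t}(g)^L\big]\le\Big[\frac{4L}N(2eL)^j\Big]^L.\tag{10}$$

For $j=0$, write $D(g)=\sum_i\sigma_ih_i$ with $h_i=(g(x^{i,+})-g(x^{i,-}))/N$. Then $\sum_ih_i^2\le2\nu(g^2)/N$, and (7) gives the claim.

For $j\ge1$, we have $D(S_{j,t}g)=\sum_{s\le t}\varepsilon_sh_s$ and $\nu(J_{j,t}g^2)=\sum_{s\le t}\kappa_s$, where

$$h_s=D(S_{j-1,s-1}\zeta_{s,a_s}g),\qquad\kappa_s=\nu(J_{j-1,s-1}\zeta_{s,a_s}^2g^2).$$

Both are predictable, and $h_s^2/\kappa_s=R_{j-1,s-1}(\zeta_{s,a_s}g)$. Apply Lemma 2, and bound the term for the chosen action by the sum over all actions:

$$\mathbb E_{\sigma,\varepsilon}\big[R_{j,t}(g)^L\big]\le(2L)^L\sum_{s,a}\mathbb E_{\sigma,\varepsilon}\big[R_{j-1,s-1}(\zeta_{s,a}g)^L\big].$$

Each $\zeta_{s,a}g$ is a fixed function, and there are at most $AT\le e^L$ terms. This proves (10).

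**Combining the bounds.** Remove the conditioning. Since $|\Phi'|^{1/L}\le2e$, inequality (10) gives

$$\mathbb E\max_{\phi\in\Phi'}R_{j,T}(\phi)\le4(2eL)^{j+1}/N.$$

Now condition only on the two samples, $\sigma$ and the seed. Given the earlier stages, $\zeta_{t,a_t}(x)^2$ has mean $2c_{t,a_t}(x)$. Lemma 1 applies to $J_{j,t}(x)$ with budget $2B$, so $\mathbb E\,\nu(J_{j,T})\le2(2B)^j/j!$.

Finally, $D(S_{j,T}\phi)^2\le R_{j,T}(\phi)\,\nu(J_{j,T})$. By (9) and Cauchy–Schwarz,

$$E_j\le2\sqrt{\frac{B^j}{j!}\cdot\frac{(4eL)^{j+1}}N}.$$

Together with (8) and $4e<11$, this proves (3). ∎

### A.4. Proof of Proposition 5

Let $h$ be the binary entropy and $\theta_a(x)=p_{T+1,a}(1\mid x)$. Then $I_a=h(\pi_T(\theta_a))-\pi_T(h\circ\theta_a)$. Apply Proposition 2 to the functions $\theta_a$ and $h\circ\theta_a$, and let $Z\in[0,1]$ be their largest estimation error. Thus $\mathbb EZ\le r$.

We have $|h(u)-h(v)|\le h(|u-v|)$ and $h(z)\le z\log(e/z)$. Every particle MI is therefore within $Z\log(e^2/Z)$ of its true value, and the greedy choice loses at most twice this amount. The function $z\log(e^2/z)$ is increasing and concave on $[0,1]$, so Jensen's inequality completes the proof. ∎

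## B. Proof of Proposition 6

**Budget and true posterior.** Let $y_v$ be the observation at node $v$, and put $\eta_v=\frac92(y_v-\frac13)\in\{3,-\frac32\}$. The likelihood ratio in (4) is $1+\gamma\eta_vs(x)\in[0,3]$. The cost is $\frac92\gamma^2s(x)^2$, which is at most $2\gamma^2$ on $v$ and zero elsewhere. Each leaf has $n$ internal ancestors, so the budget is $2n\gamma^2$. Also $AT\le2^dd^n\le e^d$.

Write $v_1,\dots,v_d$ for the children of $v$, and $s_i$ for the value of $s$ on $v_i$. Then $\sum_is_i=0$ and $d^{-1}\sum_is_i^2=2/9$.

By induction on height, $\mu(w_t\mathbf 1_v)=\mu(v)$ until the parent of $v$ is measured. Hence $\mu(w_t)=1$ and $\pi_t(\phi)=0.01$ at all times. The true law of the run is therefore $Q$. In particular, the $y_v$ are i.i.d. Bernoulli$(1/3)$ and independent of the particles.

Let $W_v=\hat\mu(w_t\mathbf 1_v)/\mu(v)$, evaluated just after the stage of $v$, or at $t=0$ if $v$ is a leaf. For internal nodes,

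$$W_v=\frac1d\sum_i(1+\gamma\eta_vs_i)W_{v_i},\tag{11}$$

which is a convex combination of the $W_{v_i}$.

**The event $\Omega$ and the ESS.** Let $\lambda=N/(100d^n)\ge1$ be the expected number of particles per leaf. Let $\Omega$ be the event that $\hat\mu(v)\le2\mu(v)$ for every node of height one. The Chernoff bound gives

$$\mathbb P(\Omega^c)\le d^{n-1}e^{-d\lambda/3}\le e^{-d/6}.$$

On $\Omega$ we have $W_v\le6$ at height one, and hence at all greater heights by (11). Thus, at every stage,

$$\hat\mu(\star)\ge0.98,\qquad w_t(\star)=1,\qquad\hat\mu(w_t\phi)\le0.06.\tag{12}$$

Define $H_v$ like $W_v$, with $w_t^2$ in place of $w_t$. On $\Omega$ we have $H_v\le18$ at height one. At greater heights $H_v\le(1+2\gamma^2)\max_iH_{v_i}$, because $d^{-1}\sum_i(1+\gamma\eta_vs_i)^2\le1+2\gamma^2$.

If $2n\gamma^2\le1$, it follows that $\hat\mu(w_t^2)\le1+0.18e<1.5$. The ESS equals $N\hat\mu(w_t)^2/\hat\mu(w_t^2)$, which then exceeds $N/2$.

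**The greedy choice.** Work on $\Omega$. Just before the stage of $v$, let $m$ be the particle posterior mass of $v$, and let $m_1$ be that of the selected children. By (12), $m<1/8$.

Let $K(u)$ be the Kullback–Leibler divergence of Bernoulli$(1/3+u)$ from Bernoulli$(1/3)$. The particle MI is

$$m_1K(2\gamma/3)+(m-m_1)K(-\gamma/3)-K\big(\gamma(m_1-m/3)\big).$$

Pinsker's inequality gives $K(2\gamma/3)\ge8\gamma^2/9$, and the chi-square bound gives $K(-\gamma/3)\le\gamma^2/2$. Also $K'(u)\le0$ for $u\le0$, and $K'(u)\le9u/2$ for $0\le u\le1/3$. The derivative of the MI in $m_1$ is therefore at least $\gamma^2(7/18-3m)>0$.

So the greedy planner selects children with the largest values of $W_{v_i}$. Whatever the tie-breaking rule, (11) becomes

$$W_v=\frac1d\sum_iW_{v_i}+\gamma\eta_v\Gamma_v,\qquad\Gamma_v=\max_{\text{actions}}\frac1d\sum_is_iW_{v_i}\ge0.\tag{13}$$

**Propagation.** Fix particles in $\Omega$, and take expectations over the observations. By (13), $W_v$ depends only on observations at or below $v$, and $\Gamma_v$ only on observations strictly below $v$. Put $g_v=\mathbb E\Gamma_v$.

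Let $v$ have height at least two. Consider the action $\tilde s$ that selects as many children with $y_{v_i}=1$ as possible, breaking ties uniformly at random. By symmetry $\mathbb E\tilde s_i=0$, and $\rho=\mathbb E[\tilde s_i\eta_{v_i}]$ does not depend on $i$. With $b=\sum_iy_{v_i}\sim\mathrm{Bin}(d,1/3)$,

$$d\rho=\tfrac92\,\mathbb E\big[\min(b,d/3)-b/3\big]=d-\tfrac94\,\mathbb E|b-d/3|.$$

Since $b$ has variance $2d/9$, we get $1-2/\sqrt d\le\rho\le1$.

The action $\tilde s$ is independent of all observations strictly below the children. Applying (13) at $v_i$ gives $\mathbb E[\tilde s_iW_{v_i}]=\gamma\rho g_{v_i}$. Since $\Gamma_v$ is a maximum over actions,

$$g_v\ge\gamma\rho\,\frac1d\sum_ig_{v_i}.$$

Iterating yields

$$g_{\rm root}\ge(\gamma\rho)^{n-1}\bar\Gamma,\tag{14}$$

where $\bar\Gamma$ is the average of $\Gamma_v$ over the nodes of height one.

**Noise at the leaves.** At height one, $\Gamma_v$ depends only on the particles. Define it by the maximum in (13) also outside $\Omega$. Split the children of $v$ into triples, and in each triple select the heavier of the first two leaves. This gives

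$$\mathbb E\Gamma_v\ge\frac{\mathbb E|Z|}{6\lambda},$$

where $Z$ is the difference between the particle counts of two leaves. It is a sum of $N$ i.i.d. symmetric variables with values in $\{0,\pm1\}$. Thus $\mathbb EZ^2=2\lambda$ and $\mathbb EZ^4\le2\lambda+12\lambda^2\le14\lambda^2$. By Hölder's inequality,

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\tfrac34\sqrt\lambda.$$

Hence $\mathbb E\Gamma_v\ge1/(8\sqrt\lambda)$.

In the definition of $\Gamma_v$ we may replace $W_{v_i}$ by $W_{v_i}-1$, which has second moment at most $1/\lambda$. Cauchy–Schwarz then gives $\mathbb E\Gamma_v^2\le2/(9\lambda)$. Since $d\ge30$,

$$\mathbb E[\bar\Gamma\mathbf 1_\Omega]\ge\frac1{8\sqrt\lambda}-\sqrt{\frac2{9\lambda}}\,e^{-d/12}\ge\frac1{16\sqrt\lambda}.\tag{15}$$

**Error at the root.** We have $\hat\pi_T(\phi)=F(W_{\rm root})$, where $F(W)=W/(W+100\hat\mu(\star))$. On $\Omega$, the derivative of $F$ on $[0,6]$ is at least $98/106^2>0.008$.

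Condition on everything before the last observation. Its two outcomes each have probability at least $1/3$. They give values of $W_{\rm root}$ in $[0,6]$ that differ by $\frac92\gamma\Gamma_{\rm root}$, while $\pi_T(\phi)$ is the same for both. The conditional mean absolute error is therefore at least

$$\tfrac13\cdot0.008\cdot\tfrac92\,\gamma\Gamma_{\rm root}\ge\gamma\Gamma_{\rm root}/100.$$

By (14) and (15), the left side of (5) is at least $(\gamma\rho)^n/(1600\sqrt\lambda)$. Substituting $\lambda=N/(100d^n)$ proves (5). ∎

## C. Rates and Sample Sizes

### C.1. Proof of Proposition 3

**Upper bound.** Suppose $k\to\infty$. Apply (3) with $\bar L=\max\{L,\log N\}$, and put

$$n=\left\lfloor\frac{\log N}{\log(11\bar L)}\right\rfloor-1.$$

Then $(11\bar L)^{n+1}\le N$, $n\sim k$ and $n=o(\bar L)$.

For $j\le n$, the $j$th summand in (3) is at most $\sqrt{B^j(11\bar L)^{j-n}/j!}$. For large $N$, these bounds at least double at each step up to $j=n$. For $j\ge n$, the bounds $\sqrt{B^j/j!}$ at least halve at each step. Hence

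$$\mathcal E\le12\sqrt{B^n/n!}=k^{-(1/2+o(1))k}.$$

**Lower bound for $L\le20\log N$.** In this range $k\log k\sim\log N$. Take one uninformative action, and let $\phi(x)$ be a uniform sign. The ESS equals $N$, and the error is of order $N^{-1/2}=k^{-(1/2+o(1))k}$.

**Lower bound for $L>20\log N$.** Put $n=\lceil k\rceil$, and let $d$ be the largest multiple of $3$ with $100d^n\le N$. Then $d\le N^{1/k}=L$.

We check that $d\ge6\log N$ for large $N$. If $n\le4$, then $d\ge N^{1/4}/100-3$. If $n\ge5$, put $k_0=\log N/\log(20\log N)$, so that $n\le k_0+1$. Then

$$d+3\ge100^{-1/5}N^{1/(k_0+1)}\ge\tfrac13(20-o(1))\log N.$$

In both cases $d\ge30$ and $6n\log d\le6\log N\le d$. By maximality of $d$,

$$d^n/N\ge\tfrac1{100}(1+3/d)^{-n}\ge\tfrac1{200}.$$

Apply Proposition 6 with $\gamma^2=\min\{B,1\}/(2n)$. Since $1-2/\sqrt d\ge1/2$,

$$\mathcal E\ge\frac1{2300}\left(\frac{\min\{B,1\}}{8n}\right)^{n/2}.$$

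This is $k^{-(1/2+o(1))k}$ when $k\to\infty$. If $k$ is bounded, then eventually $L>20\log N$, and the bound stays away from zero. The error is incurred on $\Omega$, where the ESS exceeds $N/2$ throughout. Resampling below that threshold therefore does not affect it. ∎

### C.2. Proof of Proposition 4

For the upper bound, let $n=\lceil11B+\log_2(8/\delta)\rceil$. For $j>n$ we have $\sqrt{B^j/j!}\le(eB/j)^{j/2}\le2^{-j}$. Cauchy–Schwarz also gives

$$\sum_j\sqrt{B^j/j!}=\sum_j2^{-j/2}\sqrt{(2B)^j/j!}\le\sqrt2\,e^B.$$

Splitting (3) at $n$,

$$\mathcal E\le4\sqrt2\,e^B\sqrt{(11L)^{n+1}/N}+4\cdot2^{-n}.$$

This is at most $\delta$ once $N\ge128e^{2B}(11L)^{n+1}/\delta^2$. For $B\ge2$ and large $L$, that threshold is at most $L^{C(\delta)B}$.

For the lower bound, take $\gamma=1$ and $n=\lfloor B/2\rfloor$. Let $d$ be the largest multiple of $3$ not exceeding $L$, and let $N=100d^n$. Since $n\le\sqrt L/2$, for large $L$ the hypotheses of Proposition 6 hold, $N\ge L^n$, and $(1-2/\sqrt d)^n\ge1/3$. The greedy planner then has budget at most $B$ and error at least $1/4800>\delta$. Hence $N^*>L^{\lfloor B/2\rfloor}$. ∎
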